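# Exponential Divergence of the Constant-Gain IMM-Feedback Particle Filter for a Contractive Linear Hybrid System

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interacting multiple model-feedback particle filter (IMM-FPF) of Yang, Blom and Mehta couples mode-matched particle populations through a merging control. In its implementable form, the gain and the control are constant in the state. This paper shows that the approximation does not extend safely beyond scalar signals.

For every $\gamma>0$, we construct a linear Gaussian hybrid model with two states and two modes, contracting at unit rate, on which the mean-square error of the continuous-time algorithm grows with exponent at least $2\gamma$. The filter is correctly specified and initialized. One model serves every particle number $N\ge2$ and all positive switching rates. The estimate grows exponentially with positive probability, whereas deleting the merging control makes the mean-square error bounded. In a second, mean-field example, divergence is almost sure although the gains and mode probabilities are exact.

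Conversely, the estimate almost surely has no exponential growth for scalar contractive linear models. The same holds for nondegenerate Gaussian mean-field filters of contractive linear models in any dimension, provided the control also merges covariances.

## I. INTRODUCTION

Multiple model filters are the standard tool for tracking a target whose dynamics change at random times. They run one filter for each mode and let these filters exchange information. In the interacting multiple model (IMM) algorithm [2], the filters are Kalman filters, and both means and covariances are exchanged.

Yang, Blom and Mehta [1] replace the Kalman filters by feedback particle filters (FPF) and realize the exchange by a control input. Their consistency theorem assumes that the gain and the control solve two boundary value problems. For implementation, they replace both solutions by constants. The exposition in [1] is scalar, and the multivariable extension is described as routine.

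Three lines of work bear on the stability of the resulting algorithm:

(i) With one linear mode, it is a square-root ensemble Kalman-Bucy filter. Time-uniform error bounds are known for ensemble filters under suitable stability and observability assumptions; cf. [3], [4].

(ii) Ensemble Kalman filters can blow up while the signal remains bounded [5], [6]. The closest rigorous result that we know is due to Kelly, Majda and Tong [7]. It uses a specially designed nonlinear map in discrete time.

(iii) Stability conditions for the Kalman filter-based IMM appear in [8], [9]. A bank of observers that are reset to the best performer is proved stable in [10], where one robust observer is exempt from resets.

These results do not cover the merging control of [1]. In this paper, we show that it can destabilize a bank of stable filters. The example is linear, both modes are observable, and the modes share a quadratic Lyapunov function. There is no time discretization. The lower bound on the growth exponent is independent of the number of particles and of the switching rates. To our knowledge, this is the first instability result for the IMM-FPF. It concerns the constant approximation and does not contradict the consistency theorem of [1].

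It is classical that switching among stable linear systems can be unstable [11]. Here the switching is generated by the filter's own mode probabilities, and the main task is to show that they produce a destabilizing sequence. The tool is an entropy inequality, related in spirit to regret bounds for tracking the best expert [13].

Sec. II describes the model and the algorithm. The results are stated in Sec. III and the examples appear in Sec. IV. The longer proofs are in the Appendix.

## II. PROBLEM FORMULATION AND FILTER EQUATIONS

### A. Model, assumptions and notation

The signal $X_t\in\mathbb R^d$ and the scalar observation $Z_t$ satisfy
$$dX_t=A_{\theta_t}X_t\,dt+\sigma_{\theta_t}dB_t,\qquad dZ_t=H_{\theta_t}X_t\,dt+dW_t. \tag{1}$$
The following assumptions are made:

(i) The mode $\theta_t\in\{1,\dots,M\}$ is a Markov chain with generator $Q$, and $q_{lm}>0$ for $l\ne m$. The initial probabilities $\mu_0^m$ are positive.

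(ii) $B$ and $W$ are standard Wiener processes, $X_0$ has moments of all orders, and $\theta,B,W,X_0$ are independent.

(iii) The model is *contractive*: $A_m+A_m^T\preceq-2I$ for every $m$.

By (iii), $\sup_t\mathsf E|X_t|^2<\infty$. Thus the optimal filter, and even the zero estimate, has bounded mean-square error.

### B. The constant-gain IMM-FPF

Population $m$ has $N$ particles, initially drawn from the law of $X_0$. Let $x_m$ be their mean, $P_m$ their covariance normalized by $1/N$, and $y_m=H_mx_m$. With the constant approximations of [1, Sec. III-A], the filter is
$$dX^{i;m}=A_mX^{i;m}dt+\sigma_m\,dB^{i;m}+K_m\big[dZ-\tfrac12H_m(X^{i;m}+x_m)\,dt\big]+u_m\,dt, \tag{2}$$
$$K_m=P_mH_m^T,\qquad u_m=\sum_{l\ne m}c_{lm}(x_l-x_m),\qquad c_{lm}=q_{lm}\frac{\mu^l}{\mu^m}, \tag{3}$$
$$d\mu^m=\sum_lq_{lm}\mu^l\,dt+\mu^m(y_m-\bar y)(dZ-\bar y\,dt),\qquad \bar y=\sum_l\mu^ly_l. \tag{4}$$
The $B^{i;m}$ are further independent Wiener processes. The estimate is $\hat X=\sum_m\mu^mx_m$.

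Let $\bar B^m=N^{-1}\sum_iB^{i;m}$, $F_m=A_m-K_mH_m$ and $dn_m=K_m\,dZ+\sigma_m\,d\bar B^m$. The means and the deviations $\eta^{i;m}=X^{i;m}-x_m$ obey
$$dx_m=F_mx_m\,dt+\sum_{l\ne m}c_{lm}(x_l-x_m)\,dt+dn_m, \tag{5}$$
$$d\eta^{i;m}=(A_m-\tfrac12K_mH_m)\eta^{i;m}dt+\sigma_m(dB^{i;m}-d\bar B^m). \tag{6}$$
Equation (6) is autonomous, so the Itô and Stratonovich forms of (2) agree.

The drift of $\operatorname{tr}P_m$ is at most $C-2\operatorname{tr}P_m$, and its quadratic variation has rate at most $C\operatorname{tr}P_m$. Itô's formula and the Burkholder inequality therefore give, for every $n$,
$$\sup_{j\ge0}\ \mathsf E\sup_{j\le t\le j+1}\Big(|X_t|+\max_m|K_m(t)|\Big)^n<\infty. \tag{7}$$
The bound is uniform over bounded initial values of $X$ and $P_m$. Appendix A shows that (2)–(4) do not explode in finite time.

For a Gaussian prior, the *mean-field* filter is given by (3)–(5) with $\bar B^m=0$ and
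$$\dot P_m=A_mP_m+P_mA_m^T+\sigma_m\sigma_m^T-P_mH_m^TH_mP_m. \tag{8}$$
Its populations stay Gaussian, so $K_m$ solves the gain boundary value problem for these populations exactly [3, Prop. 3.5].

## III. DIVERGENCE OF THE IMM-FEEDBACK PARTICLE FILTER

The main result is the following. Its proof appears in Appendices A and C–E.

**Theorem 1.** For every $\gamma>0$ there is a contractive model (1) with $d=M=2$ and $X_0=0$ that has the following properties for every finite $N\ge2$, all $q_{12},q_{21}>0$ and every positive $\mu_0$.

(i) With positive probability, $\liminf_{t\to\infty}t^{-1}\log|\hat X_t|\ge\gamma$. Consequently,
$$\liminf_{t\to\infty}\frac1t\log\mathsf E|\hat X_t-X_t|^2\ge2\gamma .$$

(ii) $\max_m|x_m(t)|\to\infty$ in probability.

(iii) If $u_m$ is deleted from (2), then $\sup_t\mathsf E|\hat X_t-X_t|^2<\infty$.

**Remark 1.** At $Q=0$ the control vanishes and the bound in (iii) holds. The growth exponent is therefore discontinuous at $Q=0$. The probability in (i) may depend on $N$ and $Q$.

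The next theorem isolates the merging control as the cause. It is proved in Sec. IV-B.

**Theorem 2.** There is a contractive model with $d=M=2$, a specified $Q$ and $\mu_0$, nondegenerate process noise and prior $\mathcal N(0,I)$, whose mean-field filter has the following properties. The $\mu_t^m$ equal the true posterior mode probabilities. For some $\lambda>1/2$, $e^{-\lambda t}\hat X_t$ converges almost surely to a nonzero limit.

The last theorem shows that dimension two is minimal, and that an affine control removes the phenomenon in the nondegenerate mean-field case. Its proof is in Appendix B.

**Theorem 3.** For a contractive model with any number of modes,
$$\limsup_{t\to\infty}t^{-1}\log\max_m|x_m(t)|\le0\quad\text{a.s.}$$
in each of the following cases.

(i) $d=1$, and the filter is (2)–(4) with any $N$.

(ii) $d$ is arbitrary, every $\sigma_m\sigma_m^T$ is positive definite, the prior is a nondegenerate Gaussian, and the mean-field filter uses the control
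$$u_m(x)=\sum_{l\ne m}c_{lm}\Big[x_l-x_m+\tfrac12(P_l-P_m)P_m^{-1}(x-x_m)\Big]. \tag{9}$$

**Remark 2.** The control (9) leaves (5) unchanged and adds $\sum_{l\neq m}c_{lm}(P_l-P_m)$ to (8). This is the covariance mixing of [2] without the spread-of-means term. No claim is made here about the classical IMM.

## IV. EXAMPLES

### A. The model for Theorem 1

Write the state as $(p,v)$. For $0<\omega\le1/10$ and $\sigma=10^{-3}$, set
$$A_1=\begin{bmatrix}-2&0\\0&0\end{bmatrix}-\omega I,\qquad \sigma_1=\begin{bmatrix}0\\ \sigma\end{bmatrix},\qquad H_1=[-1\ \ 1],$$
$$A_2=\begin{bmatrix}0&-1\\ \omega^2&0\end{bmatrix}-\omega I,\qquad \sigma_2=0,\qquad H_2=[1\ \ 0]. \tag{10}$$
The model is contractive in the coordinates $(\omega p,v)$ and the time variable $\omega t$, with $Z$ multiplied by $\sqrt\omega$. The filter commutes with these changes. It therefore suffices to obtain the exponent $\gamma\omega$ for (10), with $\omega$ depending only on $\gamma$.

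Since $X_0=0$, the particles of population 2 coincide, and those of population 1 differ only in $v$. Hence $K_2=0$ and $K_1=(0,k)^T$, where $k$ is the sample variance of $v$ in population 1. By (6), for a Wiener process $\tilde B$,
$$dk=\big[\sigma^2(1-\tfrac1N)-2\omega k-k^2\big]dt+2\sigma\sqrt{k/N}\,d\tilde B. \tag{11}$$
The closed-loop matrices are $F_m=G_m-\omega I$, where
$$G_1=\begin{bmatrix}-2&0\\k&-k\end{bmatrix},\qquad G_2=\begin{bmatrix}0&-1\\ \omega^2&0\end{bmatrix}.$$

The idea of the proof is as follows. When the means are much larger than the signal, (4) favors the mode with the smaller $|y_m|$. The other mode becomes so unlikely that its merging rate is very large, however small $Q$ is. Both means then follow the favored mode.

Mode 2 carries $(0,-L)$ to a point $(p,0)$ with $p$ of order $L/\omega$. Mode 1 then takes over, and its gain converts a fraction of $p$ into $v$. This fraction does not vanish with $\omega$. Each half-turn thus multiplies the size of the estimate by a factor of order $1/\omega$.

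### B. The model for Theorem 2

Let $S=\operatorname{diag}(1,-1)$, $b=(1,2)^T$ and $\varepsilon>0$. Take $q_{12}=q_{21}=5$, $\mu_0=(\frac12,\frac12)$ and
$$A_1=A_2=-I,\quad H_1=[-1\ \ 1],\quad H_2=H_1S,\quad \sigma_1\sigma_1^T=15\,bb^T+\varepsilon I,\quad \sigma_2=S\sigma_1 .$$

*Proof of Theorem 2.* Reflecting the state by $S$ and exchanging the modes preserves the law of the model and leaves $Z$ unchanged. The true posterior mode probabilities are therefore $1/2$.

By (8), $P_2=SP_1S$. Substitution shows that the unique solution of (4)–(5) has $\mu\equiv(\frac12,\frac12)$, $x_2=Sx_1$ and
$$dx_1=G(t)x_1\,dt+K_1(t)\,dZ,\qquad G(t)=-I-K_1(t)H_1+5(S-I).$$
The estimate is the projection of $x_1$ on the first coordinate axis.

Since $A_1$ is stable, $P_1(t)$ converges exponentially to the stabilizing Riccati solution, which is continuous in $\varepsilon\ge0$. At $\varepsilon=0$ this solution is $3bb^T$, and
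$$K_1(\infty)=\begin{bmatrix}3\\6\end{bmatrix},\qquad G(\infty)=\begin{bmatrix}2&-3\\6&-17\end{bmatrix}.$$
The eigenvalues are $1$ and $-16$. The unstable right eigenvector $(3,1)^T$ has a nonzero first entry. The unstable left eigenvector $(6,-1)$ does not annihilate $K_1(\infty)$. Fix $\varepsilon>0$ so small that these properties persist, with eigenvalues $\lambda>1/2$ and $\lambda'<0$.

The eigenvalues are real and distinct, and $G(t)-G(\infty)$ is integrable. Levinson's theorem [15, Ch. 3] then provides a fundamental matrix
$$\Phi(t)=(\Psi+o(1))\operatorname{diag}(e^{\lambda t},e^{\lambda't}),$$
where $\Psi$ is the eigenvector matrix of $G(\infty)$. We have $x_1(t)=\Phi(t)\int_0^t\Phi^{-1}K_1\,dZ$.

The first entry of the integral converges almost surely. Given the signal and mode paths, its limit is Gaussian with positive variance, so it is almost surely nonzero. The second entry, multiplied by $e^{\lambda't}$, has suprema over unit intervals that are bounded in mean square. By the Borel-Cantelli lemma, its contribution is $o(e^{\lambda t})$. ∎

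## V. CONCLUSION AND FUTURE WORK

The constant merging control moves one population to the location of another and leaves its covariance unchanged. For contractive linear models, this cannot produce exponential pathwise growth in dimension one. In dimension two it can produce an arbitrarily large exponent, uniformly in the particle number and the switching rates.

Two questions remain open:

(i) Does the event in Theorem 1(i) have probability one?

(ii) Does Theorem 3(ii) have a finite-particle version, or a version for nonlinear sensors?

## APPENDIX

### A. The filter at large amplitude

In this subsection the gains in (5) may be any continuous adapted processes. Constants may depend on the model, $N$ and $Q$.

For a time $t$ and a mode $m$, define the *adjoint weights* $w=w^{t,m}$ on $[0,t]$ by
$$\dot w_j=\sum_{l\ne j}(w_jc_{lj}-w_lc_{jl}),\qquad w_j(t)=\mathbf 1_{\{j=m\}}.$$
In reversed time this is a Kolmogorov forward equation, so $w$ is a probability vector. Direct differentiation gives
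$$dz_j=\sum_{l\ne j}c_{lj}(z_l-z_j)\,ds+dg_j\ \ \text{for all } j\quad\Longrightarrow\quad d\sum_jw_jz_j=\sum_jw_j\,dg_j. \tag{12}$$
The weights are not adapted. They are $C^1$, and integrals of $w$ against semimartingales are defined pathwise by parts.

Take a finite stopping time as the time origin. Let $L$ be known at that time and satisfy $\min_m\mu_0^m\ge e^{-L}$. Put
$$a=\log L,\qquad \beta=\beta(L)=a^{1/500}.$$
Let $T$ be the first time at which $t=\beta$, or $\max_m|x_m|\ge\beta L$, or $|X|+\max_m|K_m|\ge\beta$. Define the noise response by
$$d\zeta_m=\sum_{l\ne m}c_{lm}(\zeta_l-\zeta_m)\,dt+dn_m,\qquad\zeta_m(0)=0.$$
Then $z_m=x_m-\zeta_m$ is $C^1$ and
$$\dot z_m=F_mz_m+\sum_{l\ne m}c_{lm}(z_l-z_m)+F_m\zeta_m. \tag{13}$$

**Lemma 1.** If $L$ is large enough, then with conditional probability at least $1-1/L$, the following hold for all $0\le s\le t\le T$ and all modes $j,m$:

(a) $\mu^m_t\ge\exp(-L^{1/3})$ if $t\ge L^{-2}$.

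(b) $|\zeta_m(t)|\le\beta^{-240}L$.

(c) $\int_s^t\sum_lw_l^{t,m}(y_l^2-y_j^2)\,dr\le\beta^{-240}L^2$.

*Proof.* By Itô's formula, $d\log\mu^m=\sum_{l\ne m}c_{lm}\,dt+d\Lambda_m$, where
$$d\Lambda_m=q_{mm}\,dt+(y_m-\bar y)\,dZ-\tfrac12(y_m^2-\bar y^2)\,dt.$$
Equivalently,
$$\mu_t^m=e^{\Lambda_m(t)-\Lambda_m(s)}\mu_s^m+\int_s^te^{\Lambda_m(t)-\Lambda_m(r)}\sum_{l\ne m}q_{lm}\mu_r^l\,dr. \tag{14}$$

**Lower bound on $\mu$.** On $[0,T]$, the drift and the quadratic variation rate of $\Lambda_m$ are $O(\beta^2L^2)$. Apply the exponential martingale inequality on a grid of mesh $L^{-2}$. Outside an event of probability $o(1/L)$, each $\Lambda_m$ oscillates by at most $L^{1/4}$ on every interval of that length.

On such an interval, either $\mu^m\ge1/2$ somewhere, or the sum in (14) is at least $q_{\min}/2$ throughout, where $q_{\min}=\min_{l\neq m}q_{lm}$. In both cases (14) yields (a). It also gives $\mu^m\ge e^{-2L}$ on all of $[0,T]$.

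**An entropy inequality.** Fix $s,t,m$ and let $J=\int_s^t\sum_{l\ne j}w_jc_{lj}\,dr$, the sum being over both indices. The total variations of the $w_j$ on $[s,t]$ sum to at most $2J$. Moreover,
$$d\sum_jw_j\log\mu^j=\sum_jw_j\,d\Lambda_j+\sum_{l\ne j}w_jc_{lj}\Big(1-\log\frac{c_{lj}}{q_{lj}}\Big)dr.$$
For $c,q>0$ we have $c(1+a-\log(c/q))\le qe^a=qL$. Integrating gives
$$aJ\le\sum_j\int_s^tw_j\,d\Lambda_j+C\beta L. \tag{15}$$

**The martingale terms.** Let $Y$ be one of the $\Lambda_l$, or a coordinate of one of the $Ln_l$, stopped at $T$. The total variation of its drift and the quadratic variation of its martingale part $\tilde Y$ are at most $V=C\beta^3L^2$.

As in pathwise integration [14], approximate $\tilde Y$ by the step function that is updated whenever $\tilde Y$ has moved by $h$. On the quadratic variation clock, the times between updates are i.i.d. with mean $h^2$ and variance $2h^4/3$. By Chebyshev's inequality, there are at most $2V/h^2$ updates, except with probability $Ch^2/V$.

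Use this for $h=1$ and $h=\sqrt a$, and integrate the approximation error by parts. Outside an event of probability $o(1/L)$, simultaneously for all $s,t,m,j$ and $Y$,
$$\Big|\int_s^tw_j\,d\tilde Y\Big|\le\frac{2V}{h}+h(2+2J). \tag{16}$$
With $h=1$, (15) gives $aJ\le CV+CJ$, so $J\le CV/a$ for large $L$. With $h=\sqrt a$, the left side of (16) is then at most $CV/\sqrt a=C\beta^{-247}L^2$.

By (12), $\zeta_m(t)=\sum_j\int_0^tw_j\,dn_j$. The drift of $n_j$ contributes $O(\beta^3)$, and (b) follows.

For (c), note that $\Lambda_j(t)-\Lambda_j(s)\le\log\mu_t^j-\log\mu_s^j\le2L$. Together with (15), this gives
$$\sum_l\int_s^tw_l\,d(\Lambda_j-\Lambda_l)\le C\beta L .$$
The drift of $\Lambda_j-\Lambda_l$ is $\frac12(y_l^2-y_j^2)+O(\beta^2L)$, and the martingale terms have just been bounded. ∎

**Non-explosion.** By (14), $\mu$ stays positive while the means are bounded. Fix $t$ and apply Lemma 1 at time zero. On its event, (12), (13) and Gronwall's inequality give $\max_m|x_m|\le C'L$ on $[0,T\wedge t]$. Here $C'$ is a finite random variable that does not depend on $L$. Hence $\mathsf P(T\ge t)\to1$ as $L\to\infty$.

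### B. Proof of Theorem 3

We first show that solutions of (13) without the term $F_m\zeta_m$ satisfy
$$\max_m|z_m(t)|\le Ce^{-c(t-s)}\max_m|z_m(s)| \tag{17}$$
with deterministic $C,c>0$. In case (i) this holds because $F_m\le-1$ and the coupling cannot increase $\max_m|z_m|$.

In case (ii), covariance mixing neither increases $\max_m\lambda_{\max}(P_m)$ nor decreases $\min_m\lambda_{\min}(P_m)$. Contractivity and nondegeneracy then give $cI\preceq P_m\preceq CI$, so (7) still holds. Put $\phi=P_m^{-1}z_m$ and $E_m=z_m^TP_m^{-1}z_m$. Then
$$\dot E_m=-|\sigma_m^T\phi|^2-|H_mz_m|^2+\sum_{l\ne m}c_{lm}\big(2\phi^Tz_l-\phi^TP_l\phi-E_m\big).$$
Since $2\phi^Tz_l-\phi^TP_l\phi\le E_l$, the quantity $\max_mE_m$ decays exponentially. This proves (17).

Choose $h\ge1$ with $Ce^{-ch}\le1/4$, and fix $\delta>0$. Set
$$U_j=\max_m\max\{|x_m(jh)|,\,-\log\mu^m_{jh}\},\qquad L_j=\max\{U_j,e^{\delta j}\}.$$
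Apply Lemma 1 at time $jh$ with $L=L_j$. By (7) and the Borel-Cantelli lemma, almost surely for all large $j$, its conclusions hold and $|X|+\max_m|K_m|<\beta(L_j)$ on $[jh,jh+h]$. Variation of constants in (13) gives
$$\max_m|x_m(jh+t)|\le\big(Ce^{-ct}+o(1)\big)L_j,\qquad t\le h\wedge T.$$
Thus $T\ge h$, and (a) gives $U_{j+1}\le L_j/2$. It follows that $L_j=O(e^{\delta j})$. Since $\delta$ is arbitrary, the theorem follows. ∎

### C. Fluctuations of the gain

From now on the model is (10), and $|\cdot|$ is the maximum norm.

**Lemma 2.** Fix $t_1\ge1$. Let $D$ be the least number $\ge10$ such that
$$\int_I\min(k,1)\,dt\ge\frac1D\quad\text{for }I=[t_1,t_1+0.1]\text{ and }I=[t_1+0.1,t_1+0.2], \tag{18}$$
$$\int_{t_1}^{t_1+u}k\,dt\le\frac u{10}+\log D\quad\text{for all }u\ge0. \tag{19}$$
Then $\mathsf P(D>z)\le Cz^{-1000}$, with $C$ independent of $k_0$, $t_1$, $\omega$ and $N\ge2$.

*Proof.* Let $\nu=20000$. Applied to $e^{\nu k}$, the generator of (11) gives at most $-\chi(k)e^{\nu k}$, where
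$$\chi(k)=20000k^2-400k-0.02\ \ge\ 1000\,(k-0.1).$$
By localization and Jensen's inequality, $\varphi(t)=\mathsf Ee^{\nu k_t}$ satisfies $\dot\varphi\le C-c\,\varphi\log^2\varphi$. Since $\int^\infty d\varphi/(\varphi\log^2\varphi)$ is finite, $\varphi(t)\le C$ for $t\ge1$, whatever $k_0$ is.

The process $\exp\big(\nu k_t+1000\int_{t_1}^t(k-0.1)\,ds\big)$ is a supermartingale. Its maximal inequality shows that (19) fails for $D=z$ with probability at most $Cz^{-1000}$.

For (18), let $f=k/(1+k)\le\min(k,1)$. By Itô's formula, its drift is at least $\sigma^2/2-2f$, and its martingale part $\tilde f$ has quadratic variation rate at most $f$. Let $\psi$ be the tent function of height one on $I$, so that $\int_Id(\psi f)=0$.

If $\int_If\le1/z$, then $-\int_I\psi\,d\tilde f\ge c-C/z$, while this integral has quadratic variation at most $1/z$. For large $z$, the exponential martingale inequality bounds the probability of this event by $e^{-c'z}$. ∎

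### D. One half-turn

Write $x_m=(p_m,v_m)$. A filter state is a *launch state of size $L$* if $L=|v_2|>1$ and
$$|p_2|<L/4,\qquad|x_1-x_2|<\beta(L)^{-100}L,\qquad\min_m\mu^m>e^{-L}.$$

**Lemma 3.** Start from a launch state of size $L\ge L_*(\omega,N,Q)$. There are a time $t_1\in[1/\omega,2/\omega]$, determined by this state, and a stopping time $t_4\ge t_1$ with the following property. Suppose that the conclusions of Lemma 1 hold, that $D\le\beta$, and that $|X|+k<\beta$ on $[0,t_4\wedge\beta]$. Then the state at $t_4$ is a launch state of some size $L'$, and
$$t_4\le\frac2\omega+6\log D,\qquad L'\ge\frac{L}{\omega D^5},\qquad\min_{t\le t_4}|\hat X_t|\ge\beta^{-4}L. \tag{20}$$

*Proof.* Throughout, $\beta$ is large in terms of $\omega$. Put $R=(p_2(0)^2/L^2+\omega^{-2})^{1/2}\in[1/\omega,2/\omega]$ and
$$\xi_m=\pm\frac{e^{\omega t}(x_m-\zeta_m)}{RL}.$$
The sign is chosen so that the second coordinate of $\xi_2(0)$ is $-1/R$.

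We argue up to the first time at which $t=t_4$, or $t=2/\omega+6\log\beta$, or $\max_m|\xi_m|=3$. Until then, $t\le T$ and $e^{\omega t}\le\beta$. The steps below define $t_4$ and show that it comes first.

Write $c_1=c_{21}$ and $c_2=c_{12}$. By (13) and Lemma 1(b),
$$\dot\xi_m=G_m\xi_m+c_m(\xi_{3-m}-\xi_m)+f_m,\qquad|f_m|\le\beta^{-237}. \tag{21}$$
An *unforced solution* solves (21) with the same $k,c_1,c_2$ and with $f_m=0$.

Say that mode $j$ *leads* if $|H_l\xi_l|-|H_j\xi_j|\ge\beta^{-20}$, where $l=3-j$. This implies $y_l^2-y_j^2\ge\beta^{-42}L^2$. If mode $j$ leads on $[s,t]$, Lemma 1(c) therefore gives
$$\int_s^tw_l^{t,m}\,dr\le\beta^{-198}\quad\text{for }m=1,2. \tag{22}$$
Three rules are used repeatedly.

**(R1) Comparison.** For any linear functional, the coupling cannot increase the larger of its values at $\xi_1,\xi_2$, nor decrease the smaller. Since $k\ge0$, unforced solutions and solutions of $\dot z=G_jz$ grow in maximum norm by at most $e^{t-s}$.

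**(R2) Tracking.** Suppose mode $j$ leads on $[s,t]$. The path $\bar\xi=\sum_iw_i^{t,m}\xi_i$ lies on the segment between $\xi_1$ and $\xi_2$ and ends at $\xi_m(t)$. By (12) and (22), it solves $\dot{\bar\xi}=G_j\bar\xi+f$ with $\int_s^t|f|\le\beta^{-190}$.

**(R3) Capture.** If mode $j$ leads on $[t-\beta^{-20},t]$, then $|\xi_1(t)-\xi_2(t)|\le\beta^{-170}$.

To prove (R3), note that $\Delta=\xi_1-\xi_2$ satisfies $\dot\Delta=-(c_1+c_2)\Delta+O(\beta)$. The adjoint equation $\dot w_l=(c_1+c_2)w_l-c_j$ shows that
$$\exp\Big(-\int_r^t(c_1+c_2)\Big)\le w_l^{t,l}(r).$$
The left side increases with $r$ and has integral at most $\beta^{-198}$ over the interval. It is thus at most $\beta^{-178}$ at the left endpoint. Variation of constants gives (R3).

**Step 1: Mode 2 leads.** The solution of $\dot z=G_2z$ with $z(0)=\xi_2(0)$ is
$$z(t)=\big(\cos\omega(t_1-t),\,-\omega\sin\omega(t_1-t)\big),$$
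which defines $t_1$ with $\omega t_1\in[1,2]$.

Along $z=(p,v)$, the margin $|v-p|-|p|$ is at least $1/(2R)$ while $p<0$, and it equals $|v|$ afterwards. It is therefore at least $\beta^{-6}$ on $[0,t_1-\beta^{-5}]$. On this interval, mode 2 leads as long as $\max_m|\xi_m-z|\le\beta^{-7}$. Rules (R1) and (R2) then improve this bound to $\beta^{-99}$, so by continuity it holds throughout.

By (12), the remaining time $\beta^{-5}$ adds a displacement $O(\beta^{-4})$. Hence $|\xi_m(t_1)-(1,0)|\le\beta^{-3}$.

**Step 2: Mode 1 takes over.** Let $t_2=t_1+0.2$. In this step, $(p_m,v_m)$ denotes the unforced solution with both components equal to $(1,0)$ at $t_1$. By (R1), on $[t_1,t_2]$ it is within $2\beta^{-3}$ of $\xi_m$ and satisfies
$$0.6\le p_m\le1,\qquad0\le v_m\le1.01 .$$
We have
$$\tfrac d{dt}(p_2-p_1)=2p_1-v_2-(c_1+c_2)(p_2-p_1), \tag{23}$$
and $2p_1>v_2$. Hence $p_2\ge p_1$, and so $p_2-|v_1-p_1|\ge\min(v_1,0.19)$.

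While $\min_mv_m\le0.1$, it increases at rate at least $\frac12\omega^2\min(k,1)$. By (18), it is at least $\omega^2/(2D)$ on $[t_1+0.1,t_2]$. Mode 1 therefore leads on this interval.

The path $(\bar p,\bar v)$ of (R2) on this interval has $\bar p\ge0.59$ and starts with $\bar v\ge-2\beta^{-3}$. Using (18) again,
$$\bar v(t_2)\ge0.59\,(1-e^{-1/D})-3\beta^{-3}\ge\frac1{2D}.$$
Thus $\xi_1(t_2)\in[0.59,1.02]\times[1/(2D),1.02]$. By (R3), $|\xi_1(t_2)-\xi_2(t_2)|\le\beta^{-170}$.

**Step 3: Mode 1 leads.** Let $z=(p,v)$ solve $\dot z=G_1z$ with $z(t_2)=\xi_1(t_2)$. Let $t_3\ge t_2$ be the first time at which $v\ge p$.

Before $t_3$, $v$ is nondecreasing and $v<p\le1.02\,e^{-2(t-t_2)}$. It follows that $t_3\le t_1+\log D$. On this interval the margin $p-|v-p|=v$ is at least $1/(2\beta)$. The continuity argument of Step 1 gives $|\xi_m-z|\le\beta^{-168}$ on $[t_2,t_3]$. Moreover,
$$z(t_3)=v_*(\rho,1),\qquad \tfrac12\le\rho\le1,\qquad\tfrac1{2D}\le v_*\le1.02 .$$

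**Step 4: Mode 2 takes over.** Write the unforced solution with both components equal to $z(t_3)$ at $t_3$ as $v_*(p_m,v_m)$. Let $t_4$ be the first time at which $p_2=0$. Put $u=t-t_3$, $u_4=t_4-t_3$ and $u_0=4\log D$, and consider $u\le u_4\wedge(u_0+1)$. By (R1),
$$|\xi_m-v_*(p_m,v_m)|\le\beta^{-160}.$$

All $p_m$ and $v_m$ are nonnegative. Apart from coupling terms, $g_m=v_m-p_m$ satisfies
$$\dot g_1=2v_1-(2+k)g_1,\qquad\dot g_2=v_2+\omega^2p_2 .$$
Hence $g_m\ge0$. By (19), the integral of $k$ over the present interval is at most $1.5\log D+0.1$. Rule (R1) now gives
$$0\le p_m\le e^{-u},\qquad2D^{-2}\le v_m\le2,\qquad g_m\ge\beta^{-3}\ \text{ for }u\ge1/8. \tag{24}$$
The last bound follows by comparison with $\dot g=2D^{-2}-(2+\beta)g$.

Suppose $u_4>u_0+1$. On $[u_0,u_0+1]$ we have $p_m\le D^{-4}$, so mode 2 leads. By (12) and (22),
$$p_2(u_0+1)\le D^{-4}-2D^{-2}(1-\beta^{-198})<0,$$
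which is a contradiction. Thus $u_4\le u_0+1$, and the first bound in (20) follows.

The quantity $\min_mp_m$ decreases at speed at most 2. Hence $u_4\ge1/4$, and $\min_mp_m\le2\beta^{-12}$ on $I=[u_4-\beta^{-12},u_4]$.

We claim that $p_2\le p_1$ on $I$. Suppose $p_2>p_1$ at some $u\in I$, and let $u'<u$ be the last time of equality. By (23), $2p_1(u')\ge v_2(u')$. On $[u',u]$ we have $\dot p_1\ge-2p_1$. Therefore
$$\min_mp_m(u)=p_1(u)\ge D^{-2}e^{-2(u_0+1)}\ge\beta^{-11},$$
again a contradiction.

Consequently $p_2\le2\beta^{-12}$ on $I$, and (24) shows that mode 2 leads there. By (R3), $|\xi_1(t_4)-\xi_2(t_4)|\le\beta^{-170}$. The first coordinate of $\xi_2(t_4)$ has modulus at most $\beta^{-160}$, and the second lies in $[D^{-3}/2,3]$.

**Conclusion.** Undo the scaling, using $e^{-\omega t_4}\ge e^{-2}D^{-0.6}$ and $D\ge10$. This gives
$$\frac{7L}\omega\ge L'\ge\frac{L}{3e^2\,\omega D^{3.6}}\ge\frac L{\omega D^5}.$$
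In particular $\beta(L')\le2\beta$. The bounds at $t_4$, together with Lemma 1(a) and (b), give the three launch conditions.

In all four steps, the segment between $\xi_1$ and $\xi_2$ stays at distance at least $\beta^{-3}/2$ from the origin. Since $\hat X$ is a convex combination of $x_1$ and $x_2$, the last bound in (20) follows. ∎

### E. Proof of Theorem 1

Assume without loss of generality that $\gamma\ge1$. By Lemma 2, $\mathsf ED^{11}\le C_0$ for an absolute constant $C_0$. Fix $\omega\le1/10$ so that
$$\omega e^{2\gamma}(C_0+1)\le1. \tag{25}$$
This choice does not involve $N$ or $Q$. Let $\mathcal D$ be the shift-invariant event $\{\liminf_t t^{-1}\log|\hat X_t|\ge\gamma\omega\}$.

**Divergence from a launch state.** We first show that for each $R_0$, $\mathsf P(\mathcal D)\ge1/2$ from every launch state of sufficiently large size $L_0$ with $|X|+k\le R_0$.

Apply Lemma 3 repeatedly. Let $\tau_j$ and $L_j$ be the starting time and size of half-turn $j$, and let $\beta_j=\beta(L_j)$. Call the half-turn *successful* if $|X|+k<\beta_j$ during it and the conclusions of Lemma 3 hold with $\beta_j$ in place of $D$. Success is determined by time $\tau_{j+1}$.

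Put $Y_j=e^{\gamma\omega\tau_j}L_0/L_j$, and set $Y_j=0$ after the first failure. Stop the sequence if it reaches $\sqrt{L_0}$. Before stopping or failure,
$$\log L_j\ge\tfrac12\log L_0+\gamma\omega\tau_j\ge\tfrac12\log L_0+j, \tag{26}$$
so Lemma 3 remains applicable.

Since $\gamma\omega\le1$, we always have $Y_{j+1}\le\omega e^{2\gamma}\beta_j^{11}Y_j$. On the event of Lemma 1, we also have $Y_{j+1}\le\omega e^{2\gamma}D^{11}Y_j$. The complementary event has conditional probability at most $1/L_j\le\beta_j^{-11}$. By (25), $Y$ is a supermartingale, and it reaches $\sqrt{L_0}$ with probability at most $L_0^{-1/2}$.

Consider the event that, at some half-turn begun before stopping or failure, either $D>\beta_j$ or the conclusions of Lemma 1 fail. By Lemmas 1 and 2 and (26), its probability is at most
$$C\sum_{j\ge0}\big(\tfrac12\log L_0+j\big)^{-2},$$
which tends to zero as $L_0\to\infty$.

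By (7), with probability tending to one, $|X_t|+k_t\le(\log L_0+t)^{1/1000}$ for all $t$. By (26), this is less than $\beta_j$ for $t\le\tau_j+\beta_j$. Thus, with probability tending to one, every half-turn succeeds and (26) holds for all $j$.

On that event, for $t\in[\tau_j,\tau_{j+1}]$,
$$\log|\hat X_t|\ge\log L_j-4\log\beta_j,\qquad\gamma\omega t\le\log L_j+\beta_j .$$
Since $\beta_j=o(\log L_j)$, the event $\mathcal D$ occurs.

**Reaching a launch state.** We next show that for each $R$ there is $\kappa>0$ such that
$$\mathsf P(\mathcal D)\ge\kappa\quad\text{from every state with }|X|+k+\max_m|x_m|\le R. \tag{27}$$

First we reduce to a compact set of states. Suppose $\mu^l<\epsilon\le1/2$, and let $j=3-l$. Until $\mu^l$ reaches $\epsilon$, the rate $c_j$ is bounded independently of $\epsilon$, and the coupling damps $x_l-x_j$. Use (7) to localize $X$ and $k$, and apply Itô's formula to $|x_j|^2+|x_l-x_j|^2$. This gives an $R_1\ge R$, independent of $\epsilon$, such that with probability at least $3/4$,
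$$|X|+k+\max_m|x_m|<R_1$$
until $\mu^l$ reaches $\epsilon$ or $t=1$.

While this bound holds and $\mu^l<\epsilon$, the drift of $\mu^l$ is at least $q_{\min}/2-C\epsilon$. For small $\epsilon$, optional stopping bounds the expected duration of this period by $4\epsilon/q_{\min}\le1/4$. It therefore suffices to prove (27) on the compact set where $|X|+k+\max_m|x_m|\le R_1$ and $\min_m\mu^m\ge\epsilon$.

Temporarily replace $Z$ by an independent Wiener process. With $r=\log(\mu^2/\mu^1)$, the filter $(x_1,x_2,\eta,r)$ is a diffusion with smooth coefficients. By the support theorem [16], applied after localization, every uniform neighborhood of a finite trajectory of the associated Stratonovich control system has positive probability.

Set the controls in (6) to zero, so that $k$ does not increase. The control $\bar B^1$ lets us prescribe $v_1$. The control $Z$ lets us prescribe $r$ whenever $y_1\ne y_2$. For large $L$, make three moves:

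(i) With $\dot Z=0$, bring $v_1$ to $-L$ in time $L^{-4}$.

(ii) Holding $v_1$ fixed, bring $r$ to $-2\log L$ in time $L^{-4}$.

(iii) Hold both fixed for time $L^{-1/2}$.

Throughout, $|v_2|\le2L$ and $p_m=O(L^{1/2})$. Hence $y_2-y_1=p_1+p_2+L>0$ during (ii) and (iii), as required. During (iii), $c_2=q_{12}L^2$, so $|x_1-x_2|=O(1)$ at the end. The final state is a launch state of size greater than $L/2$, with $k<R_1+1$.

Such states form an open set. The probability of entering it before time 1 is positive and lower semicontinuous in the initial state. It is therefore bounded below on the compact set.

Now restore the true $Z$. Choose $R_2$, depending only on $R_1$ and the model, so that $\sup_{t\le1}|X_t|\le R_2$ with probability at least $1/2$. Given such a signal path and the mode path, $Z$ is a Wiener process with bounded drift. Girsanov's theorem and the Cauchy-Schwarz inequality preserve a uniform positive lower bound. Take $R_0=R_1+R_2+1$, and then take $L$ large enough for the first part of the proof. The strong Markov property gives (27).

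**Proof of (i).** The initial state is covered by (27), so $\mathsf P(\mathcal D)>0$. The mean-square bound follows from Fatou's lemma and $\sup_t\mathsf E|X_t|^2<\infty$.

**Proof of (ii).** Let $\mathcal F_t$ be the joint filtration of the signal and the filter. By Lévy's zero-one law, $\mathsf P(\mathcal D\mid\mathcal F_t)\to0$ on $\mathcal D^c$. Together with (27), this shows that for every $R$,
$$\mathsf P\big(\mathcal D^c\cap\{|X_t|+k_t+\max_m|x_m(t)|\le R\}\big)\to0 .$$
On $\mathcal D$, we have $\max_m|x_m(t)|\ge|\hat X_t|\to\infty$. Since $|X_t|+k_t$ is tight by (7), the claim follows.

**Proof of (iii).** Without the control, $x_2\equiv0$, $p_1\equiv0$ and
$$dv_1=-(\omega+k)v_1\,dt+k\,dZ+\sigma\,d\bar B^1 .$$
Itô's formula and (7) give $\frac d{dt}\mathsf Ev_1^2\le-\omega\,\mathsf Ev_1^2+C$. Since $|\hat X|\le|v_1|$, the mean-square error is bounded. ∎

## REFERENCES

[1] T. Yang, H. A. P. Blom, and P. G. Mehta. Interacting multiple model-feedback particle filter for stochastic hybrid systems. arXiv:1305.5977, 2013.

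[2] H. A. P. Blom and Y. Bar-Shalom. The interacting multiple model algorithm for systems with Markovian switching coefficients. *IEEE Trans. Automat. Control*, 33, 1988.

[3] A. Taghvaei and P. G. Mehta. A survey of feedback particle filter and related controlled interacting particle systems (CIPS). arXiv:2301.00935, 2023.

[4] P. Del Moral and J. Tugaut. On the stability and the uniform propagation of chaos properties of ensemble Kalman-Bucy filters. *Ann. Appl. Probab.*, 28, 2018.

[5] J. Harlim and A. J. Majda. Catastrophic filter divergence in filtering nonlinear dissipative systems. *Commun. Math. Sci.*, 8:27–43, 2010.

[6] G. A. Gottwald and A. J. Majda. A mechanism for catastrophic filter divergence in data assimilation for sparse observation networks. *Nonlin. Processes Geophys.*, 20:705–712, 2013.

[7] D. Kelly, A. J. Majda, and X. T. Tong. Concrete ensemble Kalman filters with rigorous catastrophic filter divergence. *Proc. Natl. Acad. Sci. USA*, 112, 2015.

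[8] I. Hwang, C. E. Seah, and S. Lee. A study on stability of the interacting multiple model algorithm. *IEEE Trans. Automat. Control*, 62, 2017.

[9] H. Lin, J. Lam, Z. Wang, and Z. Shu. Performance and stability analysis of interacting multiple model estimator under unobservable packet loss. Brunel University Research Archive, 2438/30293.

[10] E. Petri, R. Postoyan, D. Astolfi, D. Nešić, and V. Andrieu. Hybrid multi-observer for improving estimation performance. arXiv:2303.06936, 2023.

[11] D. Liberzon. *Switching in Systems and Control*. Birkhäuser, 2003.

[12] A. M. Turing. The chemical basis of morphogenesis. *Phil. Trans. R. Soc. B*, 237, 1952. (The source of the idea, used in Sec. IV-B, that diffusive coupling can destabilize stable linear systems.)

[13] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.

[14] R. L. Karandikar. On pathwise stochastic integration. *Stochastic Process. Appl.*, 57, 1995.

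[15] E. A. Coddington and N. Levinson. *Theory of Ordinary Differential Equations*. McGraw-Hill, 1955.

[16] D. W. Stroock and S. R. S. Varadhan. On the support of diffusion processes with applications to the strong maximum principle. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, vol. 3, 1972.
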